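# Gradient Descent Can Train Deep Networks Exponentially Faster at Polynomial Width than at Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Lee, Li, Wang and Zhai proved that gradient descent trains a smooth fully-connected network of depth $H$, given width $2^{O(H)}$ and $2^{O(H)}$ iterations. We show that the first exponential can be the cause of the second. In their model, with softplus shifted by a fixed constant, training at width $m$ takes $\sqrt m$ iterations, up to factors polynomial in the depth and the data parameters. We prove matching upper and lower bounds for all widths between $\mathrm{poly}(H)$ and $2^{cH}$, the lower bound holding for every stable step size schedule. Thus polynomial width gives polynomial time, while the width their theorem requires forces exponential time. These networks lie in the vanishing-gradient phase, where the infinite-width Gram matrix is exponentially ill-conditioned. Gradient descent succeeds by storing the labels in the norms of the hidden layers, which it can do only at finite width.

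## 1 Introduction

Convergence proofs for deep networks treat width as a resource. A wider network has a more stable Gram matrix, and the least eigenvalue of the infinite-width Gram matrix then gives the rate. For fully-connected networks with smooth activations, Du et al. (2019, Theorem 5.1) carried this out with width and running time both exponential in the depth $H$. They left open whether this dependence is necessary.

For softplus, their guiding example, the exponential running time appears unavoidable. Different inputs merge exponentially fast as they pass through the layers, so the limiting Gram matrix has an exponentially small eigenvalue. Networks in this *ordered phase* are generally regarded as untrainable at large depth (Schoenholz et al., 2017; Xiao et al., 2020).

We show that the answer depends on the width, and that more width hurts. We keep the architecture, initialization, loss and algorithm of Du et al. and shift softplus by a constant $b_*$ that depends on neither depth nor data. Our contributions are the following.

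- As a warm-up, we show that every stable run at width $m\ge\mathrm{poly}(H)$ needs $\min\{\sqrt m,2^{\Omega(H)}\}/\mathrm{poly}(H,\log m)$ iterations. At the width assumed by Du et al., exponential time is therefore necessary.
- Our main result is a matching upper bound. For $\mathrm{poly}(H)\le m\le 2^{cH}$, gradient descent reaches loss $\epsilon$ in $\mathrm{poly}(H)\sqrt m\log(1/\epsilon)$ iterations. So both exponentials can be removed together.
- An exponential speedup persists without tuning. It holds for all shifts near $b_*$, and for the usual smooth ReLU $\beta^{-1}\log(1+e^{\beta z})$ with any sufficiently large fixed $\beta$.

The upper bound lies outside the kernel regime. The least eigenvalue of the Gram matrix starts at order $1/m$ or below and grows to order at least $1/\sqrt m$.

### 1.1 Organization

Section 2 discusses earlier work, Section 3 gives the setup, and Section 4 explains the mechanism. Sections 5 and 6 state the lower and upper bounds, and Section 7 applies them to softplus. Section 8 concludes. All proofs are in the appendix.

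## 2 Related Works

For ReLU networks with variance-preserving initialization, Allen-Zhu et al. (2019) and Zou and Gu (2019) proved convergence with width and time polynomial in depth. Those networks are not in the ordered phase. For smooth activations, Kawaguchi and Huang (2019), Huang and Yau (2020), Nguyen and Mondelli (2020) and Bombari et al. (2022) improved the dependence on the sample size. Agarwal et al. (2021) showed that depth improves conditioning for centered activations, which are also outside the ordered phase. We know of no earlier bound polynomial in depth for plain gradient descent inside that phase.

The ordered phase was identified by Poole et al. (2016) and Schoenholz et al. (2017). The closest work is by Xiao et al. (2020). They showed that the neural tangent kernel (Jacot et al., 2018) has an exponentially large condition number there, and predicted exponential training time. We confirm this prediction at exponential width and show that it can fail at every large polynomial width.

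Our constants $\kappa$ and $\chi$ are the parallel and perpendicular susceptibilities of Roberts et al. (2022), whose criticality condition asks that both equal one. We show that $\kappa=1$ suffices for training even when $\chi<1$. Hanin and Nica (2020) and Seleznova and Kutyniok (2022) computed finite-width fluctuations of the ReLU tangent kernel. Caesar (2026) computed an $O(1/m)$ shift of the phase boundary, whereas our networks stay a constant distance from it.

For deep linear networks, width one can require exponential time (Shamir, 2019), and enough width removes the obstacle (Du and Hu, 2019). Our effect runs in the opposite direction. Xu and Du (2023) showed that over-parameterization slows the learning of a single neuron. Their result concerns the asymptotic rate on a population loss in a shallow network.

We borrow three ideas. The block-net and sparse-perturbation arguments for long Jacobian products come from Allen-Zhu et al. (2019). Bounding the Hessian through sup norms of backpropagated vectors follows Liu et al. (2020). The dynamics we reach resemble those of a two-layer linear network (Saxe et al., 2014). A regime dominated by second-order terms was also obtained by Bai and Lee (2020), who randomize a two-layer network to suppress its linear term. Here depth suppresses that term.

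## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and parameter tuples, and spectral for linear maps. We write $Z$ for a standard Gaussian and $\odot$ for the entrywise product. For $r\in\mathbb R^n$, $\bar r$ is its mean and $\Pi r=r-\bar r\mathbf 1$.

### 3.2 Activation Function

Normalize the activation as $\phi=\sigma/\sqrt{\mathbb E\sigma(Z)^2}$, and define
$$\chi=\mathbb E[\phi'(Z)^2],\qquad \kappa=\mathbb E[Z\phi(Z)\phi'(Z)].$$
A wide layer multiplies a small squared angle between two inputs by $\chi$. It multiplies a small change in the norm of an input by $\kappa$.

**Condition 3.1 (Smooth and Ordered).** The function $\sigma$ is $C^3$, its first three derivatives are bounded, $\kappa>0$, and $\chi<1$.

We assume this throughout and fix any $\gamma\in(\sqrt\chi,1)$.

### 3.3 Problem Setup

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $|y_i|\le1$ that are not all equal. Put $Y=\|\Pi y\|>0$. The best constant predictor has loss $Y^2/2$. As in Du et al. (2019), the network has $H$ hidden layers of width $m$:
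$$x_i^0=x_i,\qquad z_i^h=W^hx_i^{h-1},\qquad x_i^h=\phi(z_i^h)/\sqrt m,\qquad f_i=\langle a,x_i^H\rangle .$$
All entries of $\theta=(W^1,\dots,W^H,a)$ start as independent standard Gaussians. With $r=f-y$ and $L=\frac12\|r\|^2$, gradient descent is $\theta_{k+1}=\theta_k-\eta_k\nabla L(\theta_k)$. The Gram matrix is $G_{ij}=\langle\nabla f_i,\nabla f_j\rangle$.

We measure the inputs by a matrix that does not depend on depth.

**Definition 3.1.** Let $\lambda$ be the least eigenvalue of
$$Q_{ij}=\langle x_i,x_j\rangle\,\mathbb E_{w\sim \mathcal N(0,I)}\big[(\phi\phi')(w^\top x_i)\,(\phi\phi')(w^\top x_j)\big].$$

We assume $\lambda>0$. For softplus this holds whenever no two inputs are parallel (Proposition 7.1). Given a failure probability $\delta$, set
$$N=\max\{N_0,\ n,\ H,\ 1/\lambda,\ 1/Y,\ 1/\delta,\ \log m,\ \kappa^H,\ \kappa^{-H}\},$$
where $N_0$ is a large constant depending only on $\sigma$ and $\gamma$. When $\kappa=1$, the last two entries disappear. The letter $C$ denotes a large absolute constant, which does not depend on $\sigma$.

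## 4 Technique Overview

Suppose $\kappa=1>\chi$. Angles between inputs vanish with depth, but small differences in norm survive. A long product of layer Jacobians is therefore close to a nonzero matrix of rank one.

Cut the network at depth $H/3$. The upper part sees essentially one number about each input, its norm. A layer norm is an average over $m$ neurons, so a displacement $\psi$ of the lower weights changes these $n$ numbers by $U\psi/\sqrt m$, for some linear map $U$. This map has full rank because $\lambda>0$. The upper part responds with a slope $A$, which is trainable. Hence
$$\Pi f\approx \frac{A\cdot\Pi U\psi}{\sqrt m}.\tag{1}$$

At initialization $A$ and $\psi$ have order one, so (1) vanishes at infinite width. Gradient descent first fits the mean label, which leaves it near the saddle point of (1). It escapes at rate $1/\sqrt m$, and it fits the labels when $|A|$ and $\|\psi\|$ reach order $m^{1/4}$. This is far below the scale $\sqrt m$ at which perturbation estimates fail.

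The proof has three steps. We establish the rank-one structure at initialization. We then prove (1), with derivative estimates, uniformly on a ball of radius $m^{0.3}$. Finally we follow gradient descent through the saddle and to zero loss.

## 5 Warm Up: Lower Bound for Wide Networks

Call a run *stable* up to time $k$ if $0<\eta_j\le N$ and $L(\theta_j)\le N\,L(\theta_0)$ for all $j<k$. Step sizes may be adaptive, and the loss need not be monotone. For comparison, the linearized dynamics already diverge for constant step sizes above roughly $2/n$.

**Theorem 5.1 (Iteration Lower Bound).** Suppose $\min\{m,\gamma^{-H}\}\ge N^C$. With probability at least $1-\delta$, every run that is stable up to time $k$ and has $L(\theta_k)<Y^2/8$ satisfies
$$\sum_{j<k}\eta_j\ \ge\ N^{-C}\min\{\sqrt m,\ \gamma^{-2H}\}.$$

The second term is essentially the infinite-width training time $\chi^{-H}$. The next section shows that the first term is attained.

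## 6 Convergence Result at Polynomial Width

**Theorem 6.1 (Convergence Rate of Gradient Descent).** Suppose $N^C\le m\le\gamma^{-H/3}$. With probability at least $1-\delta$, the following holds for every constant step size $0<\eta\le N^{-C}$. The loss is non-increasing, the iterates converge to a global minimizer $\theta_\infty$, and for every $\epsilon\in(0,\frac12]$,
$$L(\theta_k)\le\epsilon\qquad\text{whenever}\qquad \eta k\ \ge\ N^C\sqrt m\,\log(1/\epsilon).$$
Moreover, $\lambda_{\min}(G(\theta_0))\le N^C/m$ and $\lambda_{\min}(G(\theta_\infty))\ge N^{-C}/\sqrt m$.

By Theorem 5.1, the factor $\sqrt m$ is optimal throughout this range. When $\kappa=1$, the range is nonempty once $H$ exceeds a constant times $\log(n/(\lambda Y\delta))$, and its lower end is polynomial in $n,H,1/\lambda,1/Y,1/\delta$.

## 7 Consequences for Softplus Networks

Write $\mathrm{sp}(z)=\log(1+e^z)$.

**Proposition 7.1.**

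1. There is $b_*>0$ such that $\mathrm{sp}(z-b_*)$ has $\kappa=1>\chi$.
2. For $\mathrm{sp}(\beta z)/\beta$ we have $1-\kappa=\Theta(\beta^{-3})$ and $1-\chi=\Theta(\beta^{-1})$ as $\beta\to\infty$.
3. For every shifted or rescaled softplus, $\lambda>0$ if no two inputs are parallel.

In both corollaries, fix $\delta$ and data with no two inputs parallel, and let $H$ be large. Each statement holds with probability at least $1-\delta$ at each given width. Lower bounds refer to reaching loss below $Y^2/8$.

**Corollary 7.2 (Polynomial versus Exponential Time).** For $\sigma(z)=\mathrm{sp}(z-b_*)$ there are constants $c,C'>0$ such that:

1. If $H^{C'}\le m\le2^{cH}$, gradient descent with $\eta=H^{-C'}$ reaches loss $\epsilon$ in $H^{2C'}\sqrt m\log(1/\epsilon)$ iterations, and every stable run needs at least $H^{-C'}\sqrt m$ iterations.
2. If $\chi^{-2H}\le m\le2^{\mathrm{poly}(H)}$, every stable run needs at least $\chi^{-(1-o(1))H}$ iterations.

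The width threshold in Theorem 5.1 of Du et al. (2019) lies in the second range.

**Corollary 7.3 (Speedup without Tuning).** Fix $\alpha\in(0,\frac14)$. Let $\sigma(z)$ be $\mathrm{sp}(\beta z)/\beta$ with $\beta$ large enough, or $\mathrm{sp}(z-b)$ with $b$ close enough to $b_*$, depending only on $\alpha$. At some width $m\le\chi^{-\alpha H}$, gradient descent reaches loss $\epsilon$ in $\chi^{-\alpha H}\log(1/\epsilon)$ iterations. If $\chi^{-2H}\le m\le2^{\mathrm{poly}(H)}$, every stable run needs at least $\chi^{-(1-\alpha)H}$ iterations.

## 8 Conclusion

For the shifted softplus, the exponential running time in the theorem of Du et al. is necessary at the width they assume, and it disappears when the width is reduced to a polynomial. An analysis that inherits its rate from the infinite-width Gram matrix can thus lose an exponential factor. Three questions remain.

1. We have not optimized the exponent $C$. What is the fastest width?
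2. Our theorems are vacuous when $\kappa$ is far from one, as it is for $\mathrm{sp}(z)$ itself. A heuristic based on (1) suggests an exponential speedup whenever $\kappa^2>\chi$.
3. The lower bound does not cover unstable runs. Can very large steps beat $\sqrt m$?

# Appendix

We write $X\lesssim X'$ if $X\le N^cX'$ for an absolute constant $c$, and $\tilde O(X')$ for a quantity of norm $\lesssim X'$. Constants depending on $\sigma$ and $\gamma$ are absorbed into $N$. The constant $C$ is chosen last, so any fixed negative power of $m$ beats all hidden factors. Put
$$\Gamma_h=\gamma^h+m^{-1/2},\qquad \iota=m^{-1/12},\qquad \rho=\rho(\theta)=1+\|\theta-\theta_0\|.$$

We use at most $m^3$ concentration events, each failing with probability at most $m^{-10}$. Two further steps, marked below, each fail with probability at most $\delta/4$. All lemmas are asserted on the intersection of these events, which has probability at least $1-\delta$. Appendices D and E prove Lemmas A.1 and B.1 and make no use of the dynamics.

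## A Proofs for Section 5

**Lemma A.1 (All Inputs Have Nearly the Same Gradient).** Let $m\ge N^C$. At $\theta_0$ we have $\|x_i^H\|=1+\tilde O(m^{-1/2})$, $|f_1|+\|\nabla f_1\|\lesssim1$, and $|f_i-f_1|\lesssim\Gamma_H$. For $\rho\le m^{0.32}$,
$$\|\nabla f_i(\theta)-\nabla f_1(\theta_0)\|\lesssim\gamma^H+\rho/\sqrt m,\qquad \|\nabla^2f_i(\theta)\|\lesssim\rho/\sqrt m .$$

**Proof of Theorem 5.1.** Let $g=\nabla f_1(\theta_0)$ and $S=\min\{m^{1/4},\gamma^{-H}\}$. Since $\nabla_af_1=x_1^H$, we have $\|g\|\ge\frac12$. For $\rho\le S$, Lemma A.1 gives
$$\nabla f_i=g+\tilde O(1/S),\qquad f_i=f_1(\theta_0)+\langle g,\theta-\theta_0\rangle+\tilde O(\rho/S).\tag{2}$$
So there is $R=S/N^c\ge1$ such that $\rho\le R$ implies $\|\Pi f\|\le Y/2$, and hence $L\ge Y^2/8$. Let $k'\le k$ be the first time at which $\rho>R$.

For $j<k'$, stability gives $\|r(\theta_j)\|\lesssim1$. By the second part of (2), the component of $\theta_j-\theta_0$ along $g$ is $\tilde O(1)$. By the first part, step $j$ changes the orthogonal component by $\tilde O(\eta_j/S)$. The last step has length $\tilde O(1)$. Therefore
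$$R\lesssim1+S^{-1}\sum_{j<k}\eta_j .$$
Since $S\ge N^{C/4}$, this gives $\sum_{j<k}\eta_j\gtrsim S^2$. ∎

## B Proofs for Section 6

Let $\ell=\lfloor H/3\rfloor$, so that $\gamma^\ell\lesssim1/m$. Call $W^1,\dots,W^\ell$ the lower parameters and the rest the upper parameters. In this section $a$ denotes the initial output weights, $x_*=x_1^H(\theta_0)$, and $g$ is the upper part of $\nabla f_1(\theta_0)$.

**Lemma B.1 (Bilinear Model).** There are a vector $u\in\mathbb R^m$, a linear map $U$ from the lower parameters to $\mathbb R^n$, a lower vector $\psi_0$ and an upper vector $w$ with the following properties.

1. The quantities $\|u\|,\|U\|,\|\psi_0\|,\|w\|,|\langle a,u\rangle|$ are all $\lesssim1$. Also $\operatorname{dist}(u,\mathbb Rx_*)\gtrsim1$, and $\|U^\top r\|\gtrsim\|r\|$ for all $r\in\mathbb R^n$.
2. The initial hidden weights determine $u,U,\psi_0$. The output-layer blocks of $w$ and $g$ are $u$ and $x_*$. Given the hidden weights, their other blocks are linear functions of $a$ with operator norm $\tilde O(m^{-1/2})$.
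3. Let $\psi$ be $\psi_0$ plus the lower part of $\theta-\theta_0$, and let $\omega$ be the upper part. Put $A=\langle a,u\rangle+\langle w,\omega\rangle$ and $\bar x^H=\frac1n\sum_ix_i^H$. For $\rho\le m^{0.3}$,
$$\sqrt m\,\Pi f=A\,\Pi U\psi+\tilde O(\iota\rho^2),\tag{3}$$
$$\sqrt m\,\partial_\psi f=A\,U+\tilde O(\iota\rho),\tag{4}$$
$$\sqrt m\,(x_i^H-\bar x^H)=(\Pi U\psi)_i\,u+\tilde O(\iota\rho).\tag{5}$$

We view lower and upper vectors as orthogonal vectors in the full parameter space. By (4) at $\theta_0$ and Lemma A.1,
$$\nabla f_i=g+\tilde O(\rho/\sqrt m),\qquad f_i=\langle a,x_*\rangle+\langle g,\omega\rangle+\tilde O(\rho^2/\sqrt m).\tag{6}$$
Suppose $\rho(\theta_k)\le m^{0.3}$ and $L(\theta_k)\le L(\theta_0)$. Then the next step has length at most one, and $\|\nabla^2L\|\lesssim1$ along it. Hence
$$L(\theta_{k+1})\le L(\theta_k)-\tfrac\eta2\|\nabla L(\theta_k)\|^2.\tag{7}$$

Let $\Lambda_k=Y-\|r(\theta_k)\|$ be the advantage over the best constant predictor.

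**Lemma B.2 (Escape from the Saddle).** There is $k_0\lesssim\sqrt m/\eta$ such that $\rho(\theta_k)\lesssim1$ for $k\le k_0$, and $\Lambda_{k_0}\ge m^{-1/2}$.

**Lemma B.3 (Logistic Growth).** For all $k\ge k_0$, at $\theta_k$ we have $\rho^2\lesssim\sqrt m\,\Lambda_k\lesssim A^2$ and
$$\Lambda_{k+1}-\Lambda_k\gtrsim\eta\,\Lambda_k\|r(\theta_k)\|/\sqrt m .$$

**Proof of Theorem 6.1.** The two lemmas keep the iterates in the region where (7) applies. Write $r_k=r(\theta_k)$ and $\Lambda_{k+1}-\Lambda_k\ge\vartheta\Lambda_k\|r_k\|$, where $\vartheta=\eta/(N^c\sqrt m)$. Since $\Lambda_k+\|r_k\|=Y$,
$$\frac{\|r_{k+1}\|}{\Lambda_{k+1}}\le\frac{1-\vartheta\Lambda_k}{1+\vartheta\|r_k\|}\cdot\frac{\|r_k\|}{\Lambda_k}\le\frac1{1+\vartheta Y}\cdot\frac{\|r_k\|}{\Lambda_k}.$$
Thus $\|r_k\|\le Y^2\sqrt m\,(1+\vartheta Y)^{-(k-k_0)}$, which gives the rate because $\log m\le N$. The iterates converge since $\|\nabla L\|\lesssim\|r\|$.

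By (6), $\|\nabla f_1-\nabla f_2\|\lesssim m^{-1/2}$ at $\theta_0$, so $\lambda_{\min}(G(\theta_0))\lesssim1/m$. At $\theta_\infty$ we have $\Lambda=Y$, so $\rho\lesssim m^{1/4}\lesssim|A|$. Then (4) gives $\lambda_{\min}(G(\theta_\infty))\gtrsim m^{-1/2}$. ∎

### B.1 Proofs of Lemmas

**Proof of Lemma B.2.** Let $\zeta=U^\top\Pi y$ and $B=\langle\zeta,\psi\rangle$. Write $w=w_\perp+\nu g$ with $w_\perp\perp g$. Comparing output-layer blocks gives $\|w_\perp\|\ge\operatorname{dist}(u,\mathbb Rx_*)$. So $\|\zeta\|$, $\|w_\perp\|$ and $\mu=\|\zeta\|\|w_\perp\|$ are all both $\lesssim1$ and $\gtrsim1$. Define
$$\tilde A=\langle a,u\rangle+\nu\big(\bar y-\langle a,x_*\rangle\big)+\langle w_\perp,\omega\rangle,\qquad s^\pm=\frac{\tilde A}{\|w_\perp\|}\pm\frac B{\|\zeta\|}.$$
By (6), $A-\tilde A=\tilde O(|\bar r|+\rho^2/\sqrt m)$. Initially $|s_0^\pm|\lesssim1$.

*Step 1: the unstable coordinate is not too small.* Condition on the hidden weights. Let $\hat u$ be the unit vector along the component of $u$ orthogonal to $x_*$, and write $a=a'+Z\hat u$ with $a'\perp\hat u$. We have $|Z|\lesssim1$. By part 2 of Lemma B.1, replacing $a$ by $a'$ changes $\nu$ and $\|w_\perp\|$ by $\tilde O(m^{-1/2})$. It leaves $\langle a,x_*\rangle$, $\zeta$ and $B$ unchanged. Hence
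$$s_0^+=c_1Z+c_2+\tilde O(m^{-1/2}),\qquad c_1=\langle\hat u,u\rangle/\|w_\perp(a')\|\gtrsim1,$$
where $c_1,c_2$ are independent of $Z$. Except with probability $\delta/4$, we have $|c_1Z+c_2|\ge c_1\delta/4$, and so $|s_0^+|\gtrsim1$.

*Step 2: the gradient near initialization.* Work in the region $\rho\le2m^{0.01}$. The function $\Phi=\sqrt m\langle y,\Pi f\rangle-AB$ is $\tilde O(\iota\rho^2)$ by (3), and its Hessian is $\tilde O(\rho)$ by Lemma A.1. A difference quotient with increment $\sqrt\iota$ gives
$$\|\nabla\Phi\|\lesssim\sqrt\iota\,\rho^2\lesssim m^{-0.02}.$$
We have the exact identity
$$2L=Y^2+n\bar r^2+\|\Pi f\|^2-2(AB+\Phi)/\sqrt m .\tag{8}$$
By (6), $\|\Pi f\|^2$ and its gradient are $\tilde O(\rho^4/m)$. Therefore
$$\nabla L=n\bar r\,\nabla\bar f-m^{-1/2}\big(A\zeta+Bw+\tilde O(m^{-0.02})\big).\tag{9}$$

*Step 3: the dynamics.* Suppose the iterates so far have $\rho\le m^{0.01}$. By (6), the inner product of $\nabla\bar f$ at any two points of the region lies in $[\frac12,N^c]$. The mean value theorem, (9) and $n\ge2$ give
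$$|\bar r_{k+1}|\le(1-\eta)|\bar r_k|+\tilde O(\eta m^{-0.49}),\qquad\text{so}\qquad|\bar r_k|\lesssim e^{-\eta k}+m^{-0.49}.$$
Put $\tau=\eta/\sqrt m$ and $\mathcal E_k=m^{-0.02}+m^{0.01}e^{-\eta k}$. By (6) and (9), the component of $\theta_{k+1}-\theta_k$ orthogonal to $g$ is
$$\tau\big(\tilde A_k\zeta+B_kw_\perp+\tilde O(\mathcal E_k)\big).\tag{10}$$
Hence $s_{k+1}^\pm=(1\pm\tau\mu)s_k^\pm+\tilde O(\tau\mathcal E_k)$. Let $k_0$ be the first integer $k\ge1/(\tau\mu)$ with
$$(1+\tau\mu)^k|s_0^+|\ge|s_0^-|+1+\sqrt{6N/\mu}.$$
By Step 1, $\tau k_0\lesssim1$ and $(1+\tau\mu)^{k_0}\lesssim1$. Also $\tau\sum_{k<k_0}\mathcal E_k\lesssim m^{-0.02}$. So for $k\le k_0$,
$$s_k^\pm=(1\pm\tau\mu)^ks_0^\pm+\tilde O(m^{-0.02}).$$
In particular $|\tilde A_k|+|B_k|\lesssim1$. Summing (10) bounds the component of $\theta_k-\theta_0$ orthogonal to $g$ by $\tilde O(1)$. The component along $g$ is $\tilde O(1)$ by (6) and $|\bar r_k|\lesssim1$. By induction, the iterates keep $\rho\lesssim1$ up to time $k_0$.

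At time $k_0$ we have $\eta k_0\ge\sqrt m/\mu$, so $|\bar r|\lesssim m^{-0.49}$. Then (8) gives
$$\sqrt m\,(Y^2-\|r\|^2)=\tfrac\mu2\big((s^+)^2-(s^-)^2\big)+\tilde O(m^{-0.02})\ge3N-1\ge2Y .$$
Thus $\Lambda_{k_0}\ge m^{-1/2}$. ∎

**Proof of Lemma B.3.** We prove by induction that
$$\|\psi_k\|^2\le K_1\sqrt m\,\Lambda_k,\qquad\rho_k^2\le K_2\sqrt m\,\Lambda_k,\tag{11}$$
where $K_1,K_2$ are fixed powers of $N$. Hidden factors in the induction do not depend on $K_1,K_2$. By Lemma B.2, (11) holds at $k_0$ if these powers are large enough.

Assume (11) at time $k$. Then $\rho\le m^{0.3}$. If $r=0$, the iterates no longer move. By (3),
$$\sqrt m\,\Lambda\le\sqrt m\,\|\Pi f\|\lesssim|A|\|\psi\|+\iota\rho^2 .$$
The last term is absorbed using (11), so
$$A^2\gtrsim\sqrt m\,\Lambda/K_1\ge\rho^2/(K_1K_2).\tag{12}$$
In particular $\iota\rho^2\le A^2$. Next, (4) and (5) give
$$\sqrt m\,\nabla_\psi L=A\,U^\top r+\tilde O(\iota\rho\|r\|),\qquad \sqrt m\,\nabla_aL=\sqrt m\,n\bar r\,\bar x^H+\langle r,\Pi U\psi\rangle u+\tilde O(\iota\rho\|r\|).$$
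By (6), $\bar x^H=x_*+\tilde O(\rho/\sqrt m)$, so the matrix with columns $\bar x^H$ and $u$ has least singular value $\gtrsim1$. By (12), the error terms are negligible against $|A|\|r\|$. Hence
$$\|\nabla L\|\gtrsim|\bar r|+\frac{|\langle r,\Pi U\psi\rangle|+|A|\|r\|}{\sqrt m}.\tag{13}$$

Let $\Lambda'=\Lambda_{k+1}-\Lambda_k$. For $r\ne0$, (7) gives $\Lambda'\ge\eta\|\nabla L\|^2/(2\|r\|)$. With (13), this yields
$$\eta^2\|\nabla L\|^2\lesssim\Lambda',\qquad\eta|A|\|\nabla L\|\lesssim\sqrt m\,\Lambda',\qquad\Lambda'\gtrsim\eta A^2\|r\|/m .\tag{14}$$
Since $\langle r,U\psi\rangle=\langle r,\Pi U\psi\rangle+\tilde O(\rho|\bar r|)$, (13) also gives
$$|\langle\nabla_\psi L,\psi\rangle|\lesssim\frac{|A|\big(|\langle r,\Pi U\psi\rangle|+\rho|\bar r|\big)+\iota\rho^2\|r\|}{\sqrt m}\lesssim|A|\|\nabla L\|.$$
Expanding the squares and using (12) and (14),
$$\|\psi_{k+1}\|^2-\|\psi_k\|^2\le N^c\sqrt m\,\Lambda',\qquad\rho_{k+1}^2-\rho_k^2\le N^c\sqrt{K_1K_2}\,\sqrt m\,\Lambda'.$$
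Taking $K_1\ge N^c$ and $K_2\ge N^{2c}K_1$ closes the induction. The lemma follows from (11), (12) and the last part of (14). ∎

## C Proofs for Section 7

**Proof of Proposition 7.1.** Gaussian integration by parts gives $\kappa=\chi+\mathbb E[\phi\phi'']$, which exceeds $\chi$ for every softplus. The function $F(t)=\mathrm{sp}(t)-t\,\mathrm{sp}'(t)$ is even, and $0<F(t)\le(1+|t|)e^{-|t|}$. For the activation $\mathrm{sp}(\beta z)/\beta$,
$$1-\kappa=\frac{\mathbb E[(\mathrm{sp}\cdot F)(\beta Z)]}{\mathbb E\,\mathrm{sp}(\beta Z)^2},\qquad\kappa-\chi=\frac{\beta^2\,\mathbb E[(\mathrm{sp}\cdot\mathrm{sp}'')(\beta Z)]}{\mathbb E\,\mathrm{sp}(\beta Z)^2}.$$
The functions in the numerators are positive and integrable, so their expectations are $\Theta(1/\beta)$. The denominator is $\Theta(\beta^2)$. This proves part 2.

The first formula also shows $\kappa<1$ for $\mathrm{sp}(z)$. As $b\to\infty$, both $e^b\mathrm{sp}(z-b)$ and its derivative converge to $e^z$ and are dominated by it. So $\kappa\to\mathbb E[Ze^{2Z}]/\mathbb E[e^{2Z}]=2$. Continuity in $b$ gives part 1.

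For part 3, let $c_k$ be the orthonormal Hermite coefficients of $\phi\phi'$. Then $Q_{ij}=\sum_kc_k^2\langle x_i,x_j\rangle^{k+1}$, a sum of positive semidefinite matrices. Infinitely many $c_k$ are nonzero, since $\phi\phi'$ is not a polynomial. The matrices $(\langle x_i,x_j\rangle^{k+1})_{ij}$ tend to the identity, so $Q\succ0$. ∎

**Proof of the corollaries.** In part 1 of Corollary 7.2, $N\le H^2$ for large $H$. Apply both theorems with $C'=2C+2$ and $2^c=\gamma^{-1/3}$. In part 2, $N=\mathrm{poly}(H)$, and $\gamma^2$ may be taken arbitrarily close to $\chi$.

The width threshold of Du et al. is $2^{O(H)}\lambda_0^{-4}$ for fixed data, where $\lambda_0$ is the least eigenvalue of their matrix $K^{(H)}$. By Hermite expansion, $K^{(1)}\succ0$, and each further step of their recursion multiplies the least eigenvalue by at least $(\mathbb E\phi')^2>0$. So $\lambda_0\ge2^{-O(H)}$. Inequality (15) below, applied to $\phi$ and then to $\phi'$, gives $\lambda_0\le K^{(H)}_{11}-K^{(H)}_{12}=O(\chi^H)$. The threshold therefore lies in the second range.

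For Corollary 7.3, take $\gamma^2=\chi^{1-\alpha/2}$. By Proposition 7.1 and continuity, $|\log\kappa|/|\log\chi|$ is as small as we wish. As $C$ is absolute, we may assume $N^{3C+3}\le\chi^{-\alpha H}$ for large $H$. Apply Theorem 6.1 with $m=\lceil N^C\rceil$ and $\eta=N^{-C}$, and Theorem 5.1 at the larger widths. ∎

## D Analysis of Random Initialization

All quantities in this section are evaluated at $\theta_0$. For one input, define
$$M_h=W^h/\sqrt m,\qquad D_h=\operatorname{diag}\phi'(z^h),\qquad J_h=D_hM_h,$$
and, for $1\le h<l$,
$$J_{l,h}=J_l\cdots J_{h+1},\qquad T_{l,h}=M_lJ_{l-1,h},\qquad J_{h,h}=I.$$
Let $b^h=J_{H,h}^\top a$ be the backpropagated vector. Let $\hat x^h=x^h/\|x^h\|$, and let $P_h$ project onto its orthogonal complement. A superscript $[i]$ marks the input when needed. Standard Gaussian bounds give $\|M_h\|\le3$ for $h\ge2$, and $\|a\|\le2\sqrt m$.

**Lemma D.1 (Forward Pass).** For all $i,j,h$:

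1. $\|x_i^h\|=1+\tilde O(m^{-1/2})$ and $\|z_i^h\|_\infty\lesssim1$. The averages of $\phi'(z)^2$, $z\phi(z)\phi'(z)$ and $z^2\phi'(z)^2$ over the coordinates of $z_i^h$ are within $\tilde O(m^{-1/2})$ of their standard Gaussian means.
2. $\|x_i^h-x_j^h\|+\|z_i^h-z_j^h\|_\infty\lesssim\Gamma_h$.
3. The matrices $V_i=D_1^{[i]}x_i^1x_i^\top$ satisfy $\langle V_i,V_j\rangle=Q_{ij}+\tilde O(m^{-1/2})$.

**Proof.** Let $q_h=\|x_i^h\|^2$. Given the earlier layers, $z_i^h$ has independent $\mathcal N(0,q_{h-1})$ coordinates. The map $q\mapsto\mathbb E\phi(\sqrt qZ)^2$ is $C^2$ on $[\frac12,2]$, with value $1$ and derivative $\kappa$ at $q=1$. Bernstein's inequality gives
$$|q_h-1|\le\big(\kappa+N|q_{h-1}-1|\big)|q_{h-1}-1|+\tilde O(m^{-1/2}).$$
While $N|q-1|\le\kappa/H$, any product of the bracketed factors is at most $eN$. Induction gives $|q_h-1|\lesssim m^{-1/2}$. The rest of part 1 and part 3 follow from Gaussian tails and Bernstein's inequality, since the functions involved grow at most quadratically and their means are Lipschitz in $q$.

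For unit vectors $x,x'$ with inner product $t$, and Hermite coefficients $c_k$ of $\phi$,
$$\mathbb E\big(\phi(w^\top x)-\phi(w^\top x')\big)^2=2\sum_kc_k^2(1-t^k)\le2(1-t)\sum_kkc_k^2=\mathbb E[\phi'(Z)^2]\,\|x-x'\|^2.\tag{15}$$
The difference is subgaussian at scale $\|x-x'\|$, so Bernstein's inequality gives $\|\phi(W^hx)-\phi(W^hx')\|\le\gamma\sqrt m\|x-x'\|$. Apply this to $\hat x_i^{h-1},\hat x_j^{h-1}$ and use part 1:
$$\|x_i^h-x_j^h\|\le\gamma\|x_i^{h-1}-x_j^{h-1}\|+\tilde O(m^{-1/2}).$$
The coordinates of $z_i^h-z_j^h$ are conditionally Gaussian with standard deviation $\|x_i^{h-1}-x_j^{h-1}\|$. This proves part 2. ∎

Fix an input and condition on $\mathcal F=\sigma(W^1,z^2,\dots,z^H)$. The forward pass uses $W^h$ only through $W^hx^{h-1}$. So for $h\ge2$,
$$M_h=p_h(\hat x^{h-1})^\top+G_hP_{h-1},\qquad p_h=\frac{z^h}{\sqrt m\,\|x^{h-1}\|},$$
where the $G_h$ are independent of each other and of $\mathcal F$, with independent $\mathcal N(0,1/m)$ entries. Put $t_h=D_hp_h$ (also for $h=1$) and $S_h=D_hG_hP_{h-1}$. Then $J_h=t_h(\hat x^{h-1})^\top+S_h$. By Lemma D.1, on an $\mathcal F$-measurable event,
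$$\langle\hat x^h,t_h\rangle=\kappa+\tilde O(m^{-1/2}),\quad\|D_h\|_F^2/m=\chi+\tilde O(m^{-1/2}),\quad\|t_h\|\le N,\quad\|p_h\|_\infty+\|\hat x^h\|_\infty\lesssim m^{-1/2}.$$

**Lemma D.2 (Jacobian Products).**

1. Let $\xi$ be determined by $\mathcal F,G_2,\dots,G_h$. Except with probability $m^{-10}$, for all $l>h$,
$$\langle\hat x^l,J_{l,h}\xi\rangle=\kappa^{l-h}\langle\hat x^h,\xi\rangle+\tilde O(\|\xi\|/\sqrt m),\qquad\|J_{l,h}\xi\|\lesssim|\langle\hat x^h,\xi\rangle|+\Gamma_{l-h}\|\xi\|,$$
and $\|T_{l,h}\xi\|_\infty\lesssim\|J_{l-1,h}\xi\|/\sqrt m$.
2. $\|J_{l,h}\|\lesssim1$. Every submatrix of $T_{l,h}$ with at most $m^{5/6}$ rows and at most $m^{5/6}$ columns has norm $\tilde O(\iota)$.
3. The columns of $J_{l,h}$ have norm $\tilde O(\Gamma_{l-h})$, the entries of $T_{l,h}$ are $\tilde O(\Gamma_{l-h}/\sqrt m)$, and $\|b^h\|_\infty\lesssim\Gamma_{H-h}$.

**Proof.** Let $\xi_l=J_{l,h}\xi$ and $\alpha_l=\langle\hat x^l,\xi_l\rangle$. Then
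$$M_l\xi_{l-1}=\alpha_{l-1}p_l+\|P_{l-1}\xi_{l-1}\|Z_l,$$
with $Z_l\sim\mathcal N(0,I/m)$ independent of the past. This gives the sup-norm bound in part 1.

Let $\tau\le N^{-5}$. Except with probability $3He^{-\tau^2m/N}$, Gaussian concentration gives $|\langle\hat x^l,D_lZ_l\rangle|\le\tau$ and $\|D_lZ_l\|\le\gamma$ for all $l$. With $\tau'=\tau+\tilde O(m^{-1/2})$, it follows that
$$|\alpha_l-\kappa\alpha_{l-1}|\le\tau'\|\xi_{l-1}\|,\qquad\|\xi_l\|\le N|\alpha_{l-1}|+\gamma\|\xi_{l-1}\|.$$
Let $X=\max_l\|\xi_l\|$. Since $H\le N$ and $\kappa^H\le N$, iterating gives
$$|\alpha_l-\kappa^{l-h}\alpha_h|\le N^2\tau'X,\qquad\|\xi_l\|\le\gamma^{l-h}\|\xi\|+N^3|\alpha_h|+N^4\tau'X.$$
As $N^4\tau'\le\frac12$, we get $X\lesssim\|\xi\|$. Taking $\tau=N^2/\sqrt m$ proves part 1.

For part 2, take $\tau=N^{-5}$. Split the coordinates into at most $2N^{12}$ blocks of size at most $m/N^{12}$. The unit sphere of a block has a $\frac12$-net of size at most $5^{m/N^{12}}$, and each net point fails with probability at most $3He^{-m/N^{11}}$. So $J_{l,h}$ has norm $\tilde O(1)$ on each block, and hence overall.

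Let $s=m^{5/6}$. For $s$-sparse unit vectors $\xi,\xi'$,
$$\langle\xi',T_{l,h}\xi\rangle=\langle\xi',p_l\rangle\alpha_{l-1}+\langle\xi',G_lP_{l-1}J_{l-1,h}\xi\rangle .$$
The first term is $\tilde O(\sqrt{s/m})$. The second is conditionally Gaussian with variance $\tilde O(1/m)$. A union bound over $\frac14$-nets for all pairs of supports, at most $(9m)^{2s}$ pairs of points, bounds it by $\tilde O(\sqrt{s/m})=\tilde O(\iota)$.

For part 3, apply part 1 to the coordinate vectors. Given the hidden weights, each coordinate of $b^h$ is Gaussian with standard deviation equal to a column norm of $J_{H,h}$. ∎

**Lemma D.3 (Rank-One Structure).** Let $m\le\gamma^{-H/3}$ and $\ell=\lfloor H/3\rfloor$, and let unmarked quantities refer to input $1$. The hidden weights determine vectors $u_h$ and $v$, of norm $\tilde O(1)$, such that with $u=u_H$:

1. $\|J_{l,\ell}-u_lv^\top\|_F\lesssim m^{-1/2}$ for $l\ge2\ell$, and $\|M_hu_{h-1}\|_\infty\lesssim m^{-1/2}$ for $h\ge2$.
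2. $\|P_Hu\|\gtrsim1$.
3. $\|(J_{\ell,h}^{[i]})^\top v\|_\infty\lesssim m^{-1/2}$ for all $i$ and $h\le\ell$.
4. With $v$ held fixed, let $\mathcal B_i(\theta)=\sqrt m\langle v,x_i^\ell(\theta)\rangle$. The Jacobian $U$ of $\mathcal B$ at $\theta_0$ has $\|U\|\lesssim1$ and $\|U^\top r\|\gtrsim\|r\|$ for all $r$.

**Proof.** *Part 1.* Let $u_h=J_{h,1}t_1$. Lemma D.2 gives the sup-norm bound, and
$$\alpha_h:=\langle\hat x^h,u_h\rangle=\kappa^h+\tilde O(m^{-1/2})\gtrsim1 .$$
We have $u_j=\alpha_{j-1}t_j+S_ju_{j-1}$. The conditionally Gaussian vector $S_ju_{j-1}$ has norm $\tilde O(1)$, and its inner products with $\hat x^j$ and $t_j$ are $\tilde O(m^{-1/2})$. Applying Lemma D.2 to it gives
$$J_{l,j}t_j=u_l/\alpha_{j-1}+\tilde O(\Gamma_{l-j}).$$
Expand $J_{l,\ell}$ according to the lowest layer at which the rank-one term is chosen:
$$J_{l,\ell}=S_l\cdots S_{\ell+1}+\sum_{j=\ell+1}^lJ_{l,j}t_j\pi_j^\top,\qquad\pi_j=(S_{j-1}\cdots S_{\ell+1})^\top\hat x^{j-1}.$$
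For a fixed matrix $X$, given $\mathcal F$, we have $\mathbb E\|S_jX\|_F^2\le\gamma^2\|X\|_F^2$ and $\mathbb E\|(\hat x^j)^\top S_jX\|^2\le N\|X\|_F^2/m$. By Markov's inequality, except with total probability $\delta/4$,
$$\|S_l\cdots S_{\ell+1}\|_F\lesssim\sqrt m\,\gamma^{l-\ell}\quad\text{and}\quad\|\pi_j\|\lesssim\gamma^{j-\ell}\qquad\text{for all }l,j.$$
Set $v=\sum_{j=\ell+1}^H\pi_j/\alpha_{j-1}$. For $l\ge2\ell$, using $\gamma^\ell\lesssim1/m$,
$$\|J_{l,\ell}-u_lv^\top\|_F\lesssim\sqrt m\,\gamma^{l-\ell}+\sum_{\ell<j\le l}\Gamma_{l-j}\gamma^{j-\ell}+\sum_{j>l}\gamma^{j-\ell}\lesssim m^{-1/2}.$$

*Part 2.* By Lemma D.1,
$$\|P_Ht_H\|^2=\mathbb E\big(Z\phi'(Z)-\kappa\phi(Z)\big)^2+\tilde O(m^{-1/2}).$$
The expectation is positive. Otherwise $\phi$ would be a multiple of $|z|^\kappa$ on each half-line. Being Lipschitz and $C^1$, it would then be linear, which forces $\chi=1$. So $\langle u,P_Ht_H\rangle=\alpha_{H-1}\|P_Ht_H\|^2+\tilde O(m^{-1/2})\gtrsim1$.

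*Parts 3 and 4.* For any two sequences of matrices,
$$J'_{l,h}-J_{l,h}=\sum_{j=h+1}^lJ_{l,j}(J'_j-J_j)J'_{j-1,h}.\tag{16}$$
For $j>\ell$, Lemma D.1 gives $\|J_j^{[i]}-J_j\|\lesssim m^{-1/2}$. So (16) and part 1 yield
$$J_{H,h}^{[i]}=u\,v^\top J_{\ell,h}^{[i]}+\tilde O(m^{-1/2})\qquad(h\le\ell).\tag{17}$$
The columns of the left side are $\tilde O(m^{-1/2})$, and $\|u\|\gtrsim1$. This proves part 3.

The derivative of $\mathcal B_i$ as $W^1$ moves in direction $V_j$ is $v^\top J_{\ell,1}^{[i]}\xi$, where $\xi=D_1^{[i]}V_jx_i$. This $\xi$ depends only on $W^1$, and $\langle x_i^1,\xi\rangle=\langle V_i,V_j\rangle$. Apply (17) to $\xi$, pair the result with $\hat x_i^H$, and use Lemma D.2 for input $i$:
$$\kappa^H\,v^\top J_{\ell,1}^{[i]}\xi=\kappa^{H-1}Q_{ij}+\tilde O(m^{-1/2}).$$
Hence $\langle U^\top r,\sum_jr_jV_j\rangle\ge\lambda\|r\|^2/(2\kappa)$, while $\|\sum_jr_jV_j\|_F\lesssim\|r\|$. This gives the lower bound on $U^\top$. The upper bound follows from $\|J_{\ell,h}^{[i]}\|\lesssim1$. ∎

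## E Analysis of Perturbation

A prime marks a perturbed quantity, and $\Delta$ its difference from the initial value.

**Lemma E.1 (Perturbed Products).** For $h<j\le l$, let $J'_j=D'_jM'_j$, where $D'_j$ is diagonal, $\|D'_j\|\le\sup|\phi'|$, $\|\Delta D_j\|_F\le m^{1/3}$ and $\|\Delta M_j\|\le\iota$. Then $\|J'_{l,h}\|\lesssim1$. If also $\gamma^{l-h}\lesssim1/m$, then $\|J'_{l,h}-J_{l,h}\|\lesssim\iota$.

**Proof.** Let $E_j$ keep the entries of $\Delta D_j$ that exceed $\iota$ in absolute value. There are at most $m^{5/6}$ of them. Then $J'_j=J_j+E_jM_j+R_j$ with $\|R_j\|\lesssim\iota$.

Expand the product, and consider a term with $\nu$ factors of type $E$ or $R$. Group these factors into consecutive pairs. Each pair either contains an $R$ or produces $E_{j'}T_{j',j}E_j$, which is $\tilde O(\iota)$ by Lemma D.2. The term therefore has norm at most $N^{c(\nu+1)}\iota^{\lfloor\nu/2\rfloor}$. There are at most $(2H)^\nu$ such terms, so all terms with $\nu\ge2$ sum to $\tilde O(\iota)$. Thus
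$$J'_{l,h}=J_{l,h}+\sum_jJ_{l,j}E_jT_{j,h}+\tilde O(\iota),$$
which proves the first claim.

If $\gamma^{l-h}\lesssim1/m$, then for each $j$ one of $\Gamma_{l-j}$ and $\Gamma_{j-h}$ is $\tilde O(m^{-1/2})$. By part 3 of Lemma D.2, one of $\|J_{l,j}E_j\|_F$ and $\|E_jT_{j,h}\|_F$ is then $\tilde O(\iota)$. ∎

**Lemma E.2 (Stability).** Perturb the parameters to $\theta$, and optionally add $\xi/\sqrt m$ to the output of one layer. Suppose $\rho:=1+\|\theta-\theta_0\|+\|\xi\|\le m^{0.32}$. Then $\|\Delta z^h\|+\sqrt m\|\Delta x^h\|\lesssim\rho$, and Lemma E.1 applies to the perturbed Jacobians. For every vector $c$,
$$\|\Delta J_h^\top c\|\lesssim\rho\|c\|_\infty .\tag{18}$$
If $\xi=0$, then for every layer $l$,
$$\|\Delta\nabla_\theta\langle c,x^l\rangle\|\lesssim\frac\rho{\sqrt m}\max_{h\le l}\|J_{l,h}^\top c\|_\infty .\tag{19}$$

**Proof.** We have $\Delta z^h=M'_h\sqrt m\,\Delta x^{h-1}+\Delta W^hx^{h-1}$ and $\sqrt m\,\Delta x^h=\tilde D_h\Delta z^h$, plus $\xi$ at the chosen layer. Here $\tilde D_h$ is the diagonal matrix of difference quotients of $\phi$, so $\|\tilde D_h-D_h\|_F\le N\|\Delta z^h\|$.

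If the first claim holds below layer $h$, then Lemma E.1 bounds all products of consecutive matrices $\tilde D_jM'_j$ with $j<h$. Unrolling the recursion gives the claim at layer $h$, with a hidden factor that does not depend on $h$.

Next, $\Delta J_h^\top c=M_h'^\top\Delta D_hc+\Delta M_h^\top D_hc$, which gives (18). By (16) and (18),
$$\|\Delta J_{l,h}^\top c\|\lesssim\rho\max_j\|J_{l,j}^\top c\|_\infty .\tag{20}$$
The gradient of $\langle c,x^l\rangle$ in $W^h$ is $m^{-1/2}D_h(J_{l,h}^\top c)(x^{h-1})^\top$. Bounding the change in each of its three factors gives (19). ∎

**Proof of Lemma A.1.** The bounds on $f$ at $\theta_0$ follow from Lemma D.1, because $a$ is an independent Gaussian vector. We have
$$\nabla_{W^h}f=m^{-1/2}D_hb^h(x^{h-1})^\top,\qquad\nabla_af=x^H,\qquad\|b^h\|\lesssim\sqrt m\,\Gamma_{H-h}.$$
So $\|\nabla f_1(\theta_0)\|\lesssim1$. Between two inputs, $D_h$ and $x^{h-1}$ differ by $\tilde O(\Gamma_h)$. Since $\Gamma_h\Gamma_{H-h}\lesssim\Gamma_H$, (16) shows that the vectors $b^h$ differ by $\tilde O(\sqrt m\,\Gamma_H)$. Hence $\|\nabla f_i(\theta_0)-\nabla f_1(\theta_0)\|\lesssim\Gamma_H$.

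Apply (19) with $c=a$. The changes in $a$ and $x^H$ contribute a further $\tilde O(\rho/\sqrt m)$, so $\|\Delta\nabla f_i\|\lesssim\rho/\sqrt m$.

Finally, differentiate twice along a unit direction at $\theta$, with all quantities evaluated at $\theta$:
$$\ddot f=2\langle\dot a,\dot x^H\rangle+\frac1{\sqrt m}\sum_h\big\langle b^h,\ \phi''(z^h)\odot\dot z^h\odot\dot z^h+2D_h\dot W^h\dot x^{h-1}\big\rangle .$$
Here $\|\dot z^h\|+\sqrt m\|\dot x^h\|\lesssim1$ and $\|b^h\|\lesssim\sqrt m$ by Lemma E.1, and $\|b^h\|_\infty\lesssim\rho$ by (20). So $|\ddot f|\lesssim\rho/\sqrt m$. ∎

**Proof of Lemma B.1.** Take $u,v,\mathcal B,U$ from Lemma D.3. Unprimed quantities refer to input $1$ at $\theta_0$. Note that $\rho/\sqrt m\le\iota$.

*The lower part.* Lemma D.1 gives $\|\Pi\mathcal B(\theta_0)\|\lesssim1$. Let $\psi_0$ be the minimum-norm solution of $U\psi_0=\Pi\mathcal B(\theta_0)$, so that $\|\psi_0\|\lesssim1$. By (19) with $c=\sqrt m\,v$ and part 3 of Lemma D.3,
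$$\partial\mathcal B=U+\tilde O(\rho/\sqrt m),\qquad\Pi\mathcal B=\Pi U\psi+\tilde O(\iota\rho).\tag{21}$$

*The upper part.* Perturb the upper parameters by $\omega$, and feed the upper network $x^\ell+\xi/\sqrt m$ with $\|\xi\|\lesssim\rho$. Lemmas D.3, E.1 and E.2 give
$$J'_{l,\ell}=u_lv^\top+\tilde O(\iota)\qquad(l\ge2\ell).\tag{22}$$
We claim that the gradient of the output with respect to the layer-$\ell$ feature is
$$b'^\ell=Av+\tilde O(\iota\rho).\tag{23}$$
By (16),
$$b'^\ell=b^\ell+J_{H,\ell}'^\top\Delta a+\sum_{h>\ell}J_{h-1,\ell}'^\top\,\Delta J_h^\top b^h .$$
Since $a$ is an independent Gaussian vector, the Frobenius bound in Lemma D.3 gives $b^\ell=\langle a,u\rangle v+\tilde O(m^{-1/2})$. By (18), $\|\Delta J_h^\top b^h\|\lesssim\rho\,\Gamma_{H-h}$, which is $\tilde O(\rho/\sqrt m)$ for $h\le2\ell$. Using (22) for the other terms,
$$b'^\ell=\Big(\langle a+\Delta a,u\rangle+\sum_{h>2\ell}\langle b^h,\Delta J_hu_{h-1}\rangle\Big)v+\tilde O(\iota\rho).$$

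It remains to linearize the sum. Let $\Sigma_h=\operatorname{diag}(\phi''(z^h)\odot M_hu_{h-1})$. Both $\|\Sigma_h\|$ and $\|b^h\odot M_hu_{h-1}\|_\infty$ are $\tilde O(m^{-1/2})$, and $\|\Delta D_hb^h\|\|\Delta M_h\|\lesssim\rho^2/\sqrt m$. Taylor expansion of $\phi'$ therefore gives
$$\langle b^h,\Delta J_hu_{h-1}\rangle=\langle\Sigma_hb^h,\Delta z^h\rangle+\langle b^h,D_h\Delta M_hu_{h-1}\rangle+\tilde O(\rho^2/\sqrt m).$$
The remainder $\mathcal R_j=\Delta\phi(z^j)-D_j\Delta z^j$ satisfies $\|\mathcal R_j\|_1\lesssim\rho^2$. Unrolling the forward pass,
$$\Delta z^h=\dot z^h+T_{h,\ell}\xi+\sum_{\ell<j<h}T_{h,j}\mathcal R_j+\tilde O(\rho^2/\sqrt m),$$
where the error collects the terms $\Delta W^j\Delta x^{j-1}$, and
$$\dot z^h=\Delta W^hx^{h-1}+\sum_{\ell<j<h}T_{h,j}D_j\Delta W^jx^{j-1}$$
is linear in $\omega$, with $\|\dot z^h\|\lesssim\|\omega\|$.

The $k$-th coordinate of $T_{h,j}^\top\Sigma_hb^h$ is $\langle a,J_{H,h}\Sigma_hT_{h,j}\mathbf e_k\rangle$. It does not depend on the perturbation, and it is Gaussian given the hidden weights. By Lemma D.2 it is $\tilde O(\Gamma_{h-j}/\sqrt m)$. When paired with $\Sigma_hb^h$, each remainder therefore contributes $\tilde O(\rho^2/\sqrt m)$, and $\xi$ contributes $\tilde O(\|\xi\|_1/m)=\tilde O(\rho/\sqrt m)$. Also $\|\Sigma_hb^h\|\lesssim1$. This proves (23), with $w$ defined by
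$$\langle w,\omega\rangle=\langle\Delta a,u\rangle+\sum_{h>2\ell}\big\langle J_{H,h}^\top a,\ \Sigma_h\dot z^h+D_h\Delta M_hu_{h-1}\big\rangle .$$
The sum is bilinear in $(a,\omega)$, with norm $\tilde O(m^{-1/2})$. The formula for $\nabla_{W^h}f$ gives the same bound for the hidden blocks of $g$. With Lemma D.3, this proves parts 1 and 2.

*Composition.* By Lemmas D.1 and E.2, every point in the convex hull of the features $x_i^\ell(\theta)$ has the form $x^\ell+\xi/\sqrt m$ with $\|\xi\|\lesssim\rho$. Integrate (23) and (22) along the segment from $x_j^\ell(\theta)$ to $x_i^\ell(\theta)$. At $\theta$ this gives
$$\sqrt m\,(f_i-f_j)=A(\mathcal B_i-\mathcal B_j)+\tilde O(\iota\rho^2),\qquad\sqrt m\,(x_i^H-x_j^H)=(\mathcal B_i-\mathcal B_j)u+\tilde O(\iota\rho).$$
Averaging over $j$, and using (21) and $|A|\lesssim\rho$, gives (3) and (5). Since $\|\partial_\psi x_i^\ell\|\lesssim m^{-1/2}$, the chain rule with (23) and (21) gives (4). ∎
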